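# Consensus Forecasts and Conditionally I.I.D. Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a population's mean or median one-step-ahead forecast is consistent with every member being a Bayesian who learns about an unknown i.i.d. process. Outcomes and horizons are finite, and priors are unrestricted except that every history has positive probability. With binary outcomes and any horizon, a forecast is a limit of such means if and only if it ignores the order of observations and satisfies reinforcement (observing an outcome does not lower its probability). Along a single history, reinforcement is the only restriction for any number of outcomes. With two periods and any number of outcomes, the restrictions are reinforcement and a family of cut inequalities. In each case the representation is exact when the probabilities are positive and the inequalities strict. These sets, and the set for a fixed sample size, are convex hulls of decision lists, a description that fails for three outcomes and long horizons. For medians we give an exact characterization for every number of outcomes, horizon, and event. If an event and its complement each contain two or more outcomes, every order-invariant rule with values in (0,1) is the median probability that some Bayesian population assigns to it.

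## 1 Introduction

The benchmark model of learning has a Bayesian agent who believes that observations are i.i.d. given an unknown state. Fudenberg and Lanzani [2026] determine when one agent's forecasts of the next outcome fit this conditionally i.i.d. (CIID) model. The forecasts must depend only on how often each outcome has occurred. They must satisfy *symmetry*, so that the next two outcomes are equally likely to arrive in either order, and *reinforcement*, so that observing an outcome does not make it less likely. Finally, a matrix or tensor built from them must be completely positive.

Much of the evidence on learning is not about one agent. Expectations surveys are commonly summarized by a mean or a median, and experiments compare the average reports of groups that saw different histories. An average of Bayesian forecasts is generally not Bayesian, because the weights on the forecasters are not updated. A test designed for individuals can therefore reject a population in which nobody makes a mistake. This paper asks what the CIID model implies for aggregates, which is the question that Sonnenschein [1973], Mantel [1974], and Debreu [1974] answered for utility maximization.

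Throughout, outcomes and horizons are finite, everyone sees the same history, and priors may differ arbitrarily as long as they rule out no history. We call the mean forecast the *consensus*. Our characterizations of the consensus describe a closed set, whose interior points are represented exactly by finite populations.

With binary outcomes and any horizon, the consensus must depend only on the counts and satisfy reinforcement, and there is no other restriction. Symmetry, the martingale property, and all of the higher moment conditions disappear. In particular, the forecasts of an agent who over- or underweights the likelihood by any factor can be matched arbitrarily well by a population of Bayesians. Ten agents are enough to come within 0.1 at every history, however long the horizon.

With more outcomes the answer depends on which histories are observed. Along a single history, as in a time series of survey forecasts, reinforcement is again the only restriction. With two periods and all histories there is a new restriction, which limits how much the outcomes in a set can favor one another. It can be checked by computing maximum flows, whereas checking complete positivity is NP-hard.

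These results have a common source. We show that the deterministic limits of Bayesian forecasts are exactly the *decision lists*: rules that predict one outcome until too many exceptions have accumulated, and then move to the next hypothesis on a list. In the three cases above, and also when all histories have the same length, every consensus is a mixture of lists. This fails for three outcomes and long horizons. We do not characterize the consensus over all histories when there are at least three outcomes and three periods, although we show that it satisfies no equality restriction beyond dependence on counts.

For medians we cover every number of outcomes and every horizon. The median probability of a single outcome must satisfy reinforcement, and so must the median probability of the outcome left out when an event contains all outcomes but one. Apart from this and dependence on counts, the median probability of an event can be any rule with values in (0,1). It can, for example, fall whenever the event occurs, provided the event and its complement each contain at least two outcomes.

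**Related work** The closest paper is Fudenberg and Lanzani [2026], whose model and reinforcement condition we use. Shmaya and Yariv [2016], Bohren and Hauser [2024], and Molavi [2025] ask when an individual's belief revisions are Bayesian under some model of the signals, and Augenblick and Rabin [2021] develop tests based on the martingale property. Deb and Renou [2021] and Doval, Eilat, Liu, and Zhou [2024] study choice data when the information behind the choices is unobserved. In our setting the observations and the likelihood are known, and only the priors are hidden.

It is well known that linear pooling does not commute with conditioning (Genest and Zidek, 1986), and that aggregation can destroy dynamic consistency (Jackson and Yariv, 2015). Estes [1956] warned that group learning curves need not resemble individual ones. Coibion and Gorodnichenko [2015] and Bordalo, Gennaioli, Ma, and Shleifer [2020] document and model departures of consensus forecasts from the individual benchmark. Our contribution is to determine exactly which restrictions survive.

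We borrow several tools. Decision lists are from Rivest [1987], and our priors approximate lexicographic beliefs as in Blume, Brandenburger, and Dekel [1991]. We use Edmonds's [1973] branching theorem, the Gumbel representation of logit choice (McFadden, 1974), and constant voters as in Moulin [1980]. The link between limits of moment sequences and convex functions in the proof of Theorem 5 is familiar from Blekherman, Rincón, Sinn, Vinzant, and Yu [2022].

## 2 The Model

The outcomes are $Y=\{1,\dots,n\}$, with $n\ge2$. The *count vector* $\nu\in\{0,1,\dots\}^n$ of a history records how often each outcome has occurred. Write $|\nu|=\sum_i\nu_i$ and $\theta^\nu=\prod_i\theta_i^{\nu_i}$, and let $e_i$ be the $i$-th unit vector.

A *prior* is a probability measure $\mu$ on $\Delta(Y)$ that gives positive mass to the interior. Bayes' rule then determines the forecast after every history:

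$$q^\mu_i(\nu)=\frac{m_{\nu+e_i}}{m_\nu},\qquad m_\nu=\int\theta^\nu\,d\mu(\theta)>0. \tag{1}$$

We call $q^\mu$ a *Bayesian forecast*. It depends on the history only through $\nu$, and so does any mean or median of such forecasts. We build in this requirement, called *count sufficiency*, by indexing forecasts by counts. It is part of every characterization below.

A *design* is a finite set $D$ of count vectors, and a *forecast* on $D$ is a map $q:D\to\Delta(Y)$. The design with all histories and horizon $T$ is $D_T=\{\nu:|\nu|\le T-1\}$.

**Definition 1.** A forecast $q$ on $D$ has a *consensus representation* if there are finitely many priors $\mu_k$ and weights $w_k>0$ summing to one such that

$$q(\nu)=\sum_k w_k\,q^{\mu_k}(\nu)\qquad\forall\nu\in D.$$

It has an *approximate consensus representation* if it is a limit of forecasts that have consensus representations. The set of these limits is denoted $\mathcal C(D)$.

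Thus $q\notin\mathcal C(D)$ exactly when sufficiently precise measurement of $q$ would reject the hypothesis that everyone is Bayesian. Interiors are always taken in the affine hull of $\Delta(Y)^D$.

**Definition 2.** A forecast $q$ satisfies *reinforcement* if $q_i(\nu+e_i)\ge q_i(\nu)$ whenever $\nu,\nu+e_i\in D$.

**Lemma 1.** *Every forecast in $\mathcal C(D)$ satisfies reinforcement. Every forecast in the interior of $\mathcal C(D)$ has a consensus representation.*

*Proof.* The Cauchy–Schwarz inequality gives $m_{\nu+e_i}^2\le m_\nu m_{\nu+2e_i}$, so Bayesian forecasts satisfy reinforcement, and linear inequalities are preserved by averages and limits. The second claim holds because a convex set contains the relative interior of its closure (Rockafellar, 1970, Theorem 6.3). □

Symmetry, $q_i(\nu)q_j(\nu+e_i)=q_j(\nu)q_i(\nu+e_j)$, is not linear and does not survive.

**Example 1.** *Let $n=2$. Half of the population has a uniform prior, and the other half is certain that $\theta_1=0.9$. The consensus has $q_1(0)q_2(e_1)=91/600$ and $q_2(0)q_1(e_2)=111/600$, so it is not the forecast of any Bayesian.*

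## 3 Deterministic Forecasts: Decision Lists

We begin with forecasts that put probability one on some outcome at every history. We identify a rule $c:D\to Y$ with the forecast $\nu\mapsto e_{c(\nu)}$.

**Definition 3.** A *test* consists of an outcome $i$, weights $u\in\mathbb R^n_+$ with $u_i=0$, and a tolerance $\tau\in\mathbb R$. A count vector $\nu$ *passes* the test if $u\cdot\nu\le\tau$. A rule $c:D\to Y$ is a *decision list* if there is a finite sequence of tests such that every $\nu\in D$ passes at least one of them, and $c(\nu)$ is the outcome of the first test it passes.

A test expresses the hypothesis that outcome $i$ is the norm. The hypothesis is kept until the weighted number of exceptions exceeds the tolerance.

**Theorem 1.** *For any $n$, any design $D$, and any rule $c:D\to Y$, the following are equivalent:*

1. *$c$ is a decision list.*
2. *$c$ is a limit of Bayesian forecasts.*
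3. *$c\in\mathcal C(D)$.*

To go from a list to a prior, we put one atom near a vertex of the simplex for each test. The weights and likelihoods are placed on widely separated scales, so that the posterior concentrates on the first hypothesis not yet rejected. For the converse, Hölder's inequality shows that the most probable count vector in any set can be separated by a test from those with a different prediction.

Theorem 1 implies that $\mathcal C(D)$ contains every mixture of lists. The next lemma provides a large supply of them.

**Lemma 2.** *Let $i\ne j$, and let $A\subseteq D_T$ have an indicator that is nondecreasing in $\nu_i$ and nonincreasing in $\nu_j$. The rule that predicts $i$ on $A$ and $j$ elsewhere is a decision list. When $n=2$, $T$ tests suffice.*

The dependence of $A$ on the other $n-2$ counts is unrestricted.

## 4 Binary Outcomes

With two outcomes, an individual's forecasts at the $T(T+1)/2$ count vectors in $D_T$ are determined by $T$ moments of the prior. The consensus is far less constrained.

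**Theorem 2.** *Let $n=2$ and $T\ge1$, and let $q$ be a forecast on $D_T$.*

1. *$q$ has an approximate consensus representation if and only if it satisfies reinforcement.*
2. *If all of its probabilities are positive and all reinforcement inequalities are strict, $q$ has a consensus representation.*
3. *If $q$ satisfies reinforcement, then for every $K\ge 1$ there are $K$ equally weighted Bayesians, each with a prior on at most $T$ points, whose mean probabilities are within $1/K$ of $q$ at every history.*

*Proof.* Necessity is Lemma 1. Reinforcement says that $q_1$ is nondecreasing in $\nu_1$ and nonincreasing in $\nu_2$. For $s\in(0,1)$, let $c_s$ predict 1 exactly when $q_1(\nu)>s$. By Lemma 2, $c_s$ is a list with $T$ tests. Since $q=\int_0^1c_s\,ds$ and only finitely many different lists appear, Theorem 1 gives part 1. Part 2 then follows from Lemma 1.

For part 3, the average of the lists $c_s$ with $s=(k-\frac12)/K$, $k=1,\dots,K$, is within $1/(2K)$ of $q$. The proof of Theorem 1 approximates each list to within $1/(2K)$ by a prior with one atom per test. □

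## 5 Many Outcomes

### 5.1 Two periods

On $D_2$, write $p=q(0)$ and $q^{(i)}=q(e_i)$. For one agent, the CIID model requires the matrix $(p_iq^{(i)}_j)$ to be completely positive. Only the following trace of this condition, together with reinforcement, remains in the aggregate.

**Definition 4.** A forecast on $D_2$ satisfies the *cut inequalities* if for every $S\subseteq Y$ with $|S|\ge2$,

$$\sum_{i\in S}\ \sum_{j\in S\setminus\{i\}}q^{(i)}_j\ \le\ |S|-1. \tag{2}$$

For a deterministic rule, (2) excludes cycles in which each outcome leads the agent to predict the next one.

**Theorem 3.** *For any $n$, a forecast on $D_2$ has an approximate consensus representation if and only if it satisfies reinforcement and the cut inequalities. If all of its probabilities are positive and these inequalities are strict, it has a consensus representation.*

Necessity follows from an eigenvalue bound. For sufficiency, we view the forecast as a network and decompose it into forests, each of which is a decision list.

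The conditions are easy to check. Give the arc from $i$ to $j\ne i$ capacity $q^{(i)}_j$, and add an arc of capacity $q^{(i)}_i$ from $i$ to a sink. Then (2) says that every outcome can send one unit of flow to the sink, so $n$ maximum-flow computations suffice. By contrast, testing complete positivity is NP-hard (Dickinson and Gijben, 2014).

**Example 2.** *Let $p=(\frac14,\frac14,\frac12)$, $q^{(1)}=(.3,.6,.1)$, $q^{(2)}=(.6,.3,.1)$, and $q^{(3)}=(.05,.05,.9)$. This forecast satisfies symmetry and reinforcement. It violates (2) at $S=\{1,2\}$, so no Bayesian population comes close to it.*

### 5.2 A single history

A time series of forecasts follows one realized sequence $y_1,\dots,y_{T-1}$. The design is then $D=\{\nu^0,\dots,\nu^{T-1}\}$, where $\nu^0=0$ and $\nu^t=\nu^{t-1}+e_{y_t}$.

**Theorem 4.** *For any $n$ and $T$, a forecast along a single history has an approximate consensus representation if and only if*

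$$q_{y_t}(\nu^t)\ge q_{y_t}(\nu^{t-1})\qquad\forall t\in\{1,\dots,T-1\}. \tag{3}$$

*If all of its probabilities are positive and these inequalities are strict, it has a consensus representation.*

So the only thing an analyst can check in such data is that the probability of the realized outcome did not fall. As is usual in revealed preference, the rationalizing priors depend on the data, which here include the realized sequence.

### 5.3 A fixed sample size

Many experiments give every subject the same number of observations.

**Theorem 5.** *For any $n$ and $t$, let $D=\{\nu:|\nu|=t\}$. Then $\mathcal C(D)$ is the convex hull of the decision lists on $D$.*

In this design every Bayesian forecast is itself a lottery over lists, and membership in $\mathcal C(D)$ is decided by a finite linear program.

### 5.4 Many outcomes and many periods

The proofs of Theorems 2–5 show that in each of their designs $\mathcal C(D)$ is the convex hull of the lists. This is not true of every design.

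**Proposition 1.** *For $n=3$ and all sufficiently large $T$, some Bayesian forecast on $D_T$ is not a mixture of decision lists.*

Nevertheless, no equality restriction other than count sufficiency survives aggregation, even when priors are nearly identical.

**Proposition 2.** *Fix any $n$ and $T$, a prior $\mu_0$, and $\varepsilon\in(0,1)$. Consider populations whose priors all have the form $(1-s)\mu_0+s\mu$, with $0\le s<\varepsilon$ and $\mu$ a prior. Their consensus forecasts form a set with nonempty interior in $\Delta(Y)^{D_T}$.*

## 6 Median Forecasts

Now suppose that each agent reports the expectation $z\cdot q^\mu(\nu)$ of a variable $z\in\mathbb R^n$, such as an inflation rate or the indicator of an event. A function $g:D_T\to\mathbb R$ has a *median representation* if there is an odd number of equally weighted Bayesians whose median report equals $g(\nu)$ at every $\nu\in D_T$.

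**Theorem 6.** *Fix any $n$ and $T$.*

1. *Let $z$ be the indicator of an event $\varnothing\ne E\subsetneq Y$. A function $g:D_T\to(0,1)$ has a median representation if and only if both of the following hold:*
   - *if $E=\{i\}$, then $g$ is nondecreasing in $\nu_i$;*
   - *if $Y\setminus E=\{j\}$, then $g$ is nonincreasing in $\nu_j$.*
2. *Let $n\ge4$ and $z_1\le z_2\le\dots\le z_n$. Every function $g:D_T\to(z_2,z_{n-1})$ has a median representation.*

These representations are exact. In part 2, the median point forecast can fall after every high observation, or oscillate with the parity of the sample size. The reason is that an agent who switches between a high outcome and a low one may respond arbitrarily to the counts of all other outcomes. Two groups that use different pairs of outcomes can therefore place the median anywhere.

## 7 Applications

### 7.1 Biases in updating

Consider an agent who raises the likelihood to a power $\beta>0$, as in Grether [1980]. Observing $i$ reweights her posterior by $\theta_i^\beta$, which weakly raises the mean of $\theta_i$. Her forecasts are therefore count sufficient and satisfy reinforcement. For every prior and every $\beta$, they have an approximate consensus representation on $D_T$ when $n=2$, and along any single history for any $n$. In these designs, mean forecasts cannot establish that anyone over- or underinfers unless priors are restricted.

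Constant-gain learning, $q_t=(1-\gamma)q_{t-1}+\gamma e_{y_t}$ with $\gamma\in(0,1)$, satisfies (3), so it cannot be detected in one time series of means. It can be detected by showing two groups the same observations in different orders. A consensus that lowers the probability of the outcome just observed, as in the gambler's fallacy, is a rejection whenever both forecasts are observed.

### 7.2 Choice frequencies

Suppose that agents only name the outcome they consider most likely, and that no agent is ever indifferent. A Bayesian whose forecast is close to a list makes exactly the choices of that list, so no limits are needed.

**Corollary 1.** *Consider choice frequencies on $D_T$.*

1. *For $n=2$, they are generated by a finite Bayesian population if and only if they satisfy reinforcement.*
2. *For any $n$ and any positive, strictly increasing functions $\phi_1,\dots,\phi_n$, the frequencies $q_i(\nu)=\phi_i(\nu_i)/\sum_j\phi_j(\nu_j)$ are generated by a finite Bayesian population. As forecasts, they belong to $\mathcal C(D_T)$.*

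Part 2 includes proportional reinforcement learning of the kind studied by Roth and Erev [1995], with each outcome reinforced when it occurs. Its choice frequencies coincide exactly with those of a population of Bayesian maximizers.

### 7.3 A common prior

Differences in priors can be replaced by private information. Fix an interior state $\theta^*$ and a forecast $q$ in the interior of $\mathcal C(D)$. Priors with an atom at $\theta^*$ generate a dense subset of the Bayesian forecasts, so the argument of Lemma 1 gives a consensus representation $(w_k,\mu_k)$ of $q$ in which each $\mu_k$ has such an atom.

Choose probabilities $\pi_k\propto w_k/\mu_k(\{\theta^*\})$, and let $\pi=\sum_k\pi_k\mu_k$ be the common prior. Before the first period, each agent privately receives signal $k$ with probability $\pi_k\,(d\mu_k/d\pi)(\theta)$, independently of everything else given $\theta$. Signal $k$ leads to the posterior $\mu_k$, and in state $\theta^*$ it has probability $w_k$. Hence $q$ is the mean forecast, in state $\theta^*$, of a large population with a common prior.

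## 8 Discussion

Fudenberg and Lanzani's conditions play different roles in the aggregate. Count sufficiency and reinforcement are inherited by the consensus, and with binary outcomes or a single history they exhaust its content. Symmetry is a test of individuals only. With two periods, complete positivity leaves behind the cut inequalities.

As in the Sonnenschein–Mantel–Debreu theorem, the rationalizing agents can be unusual: ours are very confident and disagree sharply. Proposition 2 shows that this is not needed to destroy the equality restrictions, but our full characterizations do use it. Data on disagreement therefore restore some testable content. With binary outcomes, let $x$ be an agent's current probability of outcome 1, and let $x^+$ and $x^-$ be her probabilities after observing 1 and 2. Each Bayesian satisfies $x-x^-=x(x^+-x^-)$ and $0\le x^+-x^-\le1$. Averaging across agents gives

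$$\big|\bar x-\bar x^--\bar x(\bar x^+-\bar x^-)\big|=\big|\operatorname{Cov}(x,\,x^+-x^-)\big|\le\tfrac12\operatorname{sd}(x).$$

So the consensus can violate symmetry only to the extent that current forecasts are dispersed.

Two questions remain open: an explicit description of $\mathcal C(D_T)$ when $n,T\ge3$, and a characterization when the whole cross-sectional distribution of forecasts is observed.

## References

Augenblick, N. and M. Rabin (2021). "Belief movement, uncertainty reduction, and rational updating." *Quarterly Journal of Economics*, 136, 933–985.

Blekherman, G., F. Rincón, R. Sinn, C. Vinzant, and J. Yu (2022). "Moments, sums of squares, and tropicalization." arXiv preprint.

Blume, L., A. Brandenburger, and E. Dekel (1991). "Lexicographic probabilities and choice under uncertainty." *Econometrica*, 59, 61–79.

Bohren, J. A. and D. N. Hauser (2024). "The behavioral foundations of model misspecification: A decomposition." Working paper.

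Bordalo, P., N. Gennaioli, Y. Ma, and A. Shleifer (2020). "Overreaction in macroeconomic expectations." *American Economic Review*, 110, 2748–2782.

Coibion, O. and Y. Gorodnichenko (2015). "Information rigidity and the expectations formation process: A simple framework and new facts." *American Economic Review*, 105, 2644–2678.

Deb, R. and L. Renou (2021). "Dynamic choices and common learning." arXiv:2105.03683.

Debreu, G. (1974). "Excess demand functions." *Journal of Mathematical Economics*, 1, 15–21.

Dickinson, P. J. C. and L. Gijben (2014). "On the computational complexity of membership problems for the completely positive cone and its dual." *Computational Optimization and Applications*, 57, 403–415.

Doval, L., R. Eilat, T. Liu, and Y. Zhou (2024). "Revealed information." arXiv:2411.13293.

Edmonds, J. (1973). "Edge-disjoint branchings." In R. Rustin, ed., *Combinatorial Algorithms*, 91–96.

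Estes, W. K. (1956). "The problem of inference from curves based on group data." *Psychological Bulletin*, 53, 134–140.

Fudenberg, D. and G. Lanzani (2026). "Forecasts and conditionally i.i.d. models." Working paper.

Genest, C. and J. V. Zidek (1986). "Combining probability distributions: A critique and an annotated bibliography." *Statistical Science*, 1, 114–135.

Grether, D. M. (1980). "Bayes rule as a descriptive model: The representativeness heuristic." *Quarterly Journal of Economics*, 95, 537–557.

Jackson, M. O. and L. Yariv (2015). "Collective dynamic choice: The necessity of time inconsistency." *American Economic Journal: Microeconomics*, 7, 150–178.

Mantel, R. (1974). "On the characterization of aggregate excess demand." *Journal of Economic Theory*, 7, 348–353.

McFadden, D. (1974). "Conditional logit analysis of qualitative choice behavior." In P. Zarembka, ed., *Frontiers in Econometrics*, 105–142.

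Molavi, P. (2025). "Misspecified Bayesianism." arXiv:2109.07007.

Moulin, H. (1980). "On strategy-proofness and single peakedness." *Public Choice*, 35, 437–455.

Rivest, R. L. (1987). "Learning decision lists." *Machine Learning*, 2, 229–246.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Roth, A. E. and I. Erev (1995). "Learning in extensive-form games: Experimental data and simple dynamic models in the intermediate term." *Games and Economic Behavior*, 8, 164–212.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Shmaya, E. and L. Yariv (2016). "Experiments on decisions under uncertainty: A theoretical framework." *American Economic Review*, 106, 1775–1801.

Sonnenschein, H. (1973). "Do Walras' identity and continuity characterize the class of community excess demand functions?" *Journal of Economic Theory*, 6, 345–354.

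## A Appendix

### A.1 Proof of Theorem 1

*Proof.* (1) ⇒ (2). Let the tests be $(i_r,u_r,\tau_r)$ for $r=1,\dots,R$, and put $\ell_r(\nu)=\tau_r-u_r\cdot\nu$. Since $D$ is finite, we can raise each $\tau_r$ slightly, and then raise each $u_{rj}$ with $j\ne i_r$ by a much smaller amount, without changing which points pass. So we may assume that $u_{rj}>0$ for $j\ne i_r$, and that $\ell_r$ is positive at the points that pass test $r$ and negative at the others. After rescaling the tests, there is a $B$ with $1\le|\ell_r(\nu)|<B$ for all $r$ and all $\nu\in D$.

Let $F_r=B^{-r}\ell_r$. If $r$ is the first test that $\nu$ passes, then $F_r(\nu)\ge B^{-r}$. We also have $F_s(\nu)<0$ for $s<r$, and $F_s(\nu)<B^{1-s}\le B^{-r}$ for $s>r$. So $r$ is the unique maximizer of $F_s(\nu)$.

For $\lambda>0$, define interior points $\theta(r)$ by

$$\theta_j(r)=\frac{\exp(-\lambda B^{-r}u_{rj})}{Z_r},\qquad Z_r=\sum_{l\in Y}\exp(-\lambda B^{-r}u_{rl}),$$

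and give $\theta(r)$ prior mass proportional to $\exp(\lambda B^{-r}\tau_r)$. As $\lambda\to\infty$, $Z_r\to1$ and $\theta(r)\to e_{i_r}$. The posterior weight of $\theta(r)$ at $\nu$ is proportional to $\exp(\lambda F_r(\nu))Z_r^{-|\nu|}$. Thus the posterior concentrates on the first test passed, and the forecast converges to $e_{c(\nu)}$.

(2) ⇔ (3). That (2) implies (3) is immediate. Conversely, if a consensus $q$ satisfies $\sum_{\nu\in D}(1-q_{c(\nu)}(\nu))<\varepsilon$, then so does the forecast of at least one member of the population.

(2) ⇒ (1). It suffices to prove the following *separation property*: for every nonempty $S\subseteq D$, there is a test that is passed by at least one point of $S$, and whose outcome equals $c(\nu)$ at every $\nu\in S$ that passes it. A list is then obtained by starting from $S=D$, removing the points that pass, and repeating.

Let $d=\max_{\nu\in D}|\nu|$ and $\varepsilon=2^{-d-3}$. Choose $\mu$ with $1-q^\mu_{c(\nu)}(\nu)<\varepsilon$ for all $\nu\in D$. Let $\nu^*$ maximize $m_\nu$ over $S$, and put $i=c(\nu^*)$ and $S'=\{\nu\in S:c(\nu)\ne i\}$. If $S'$ is empty, the test $(i,0,0)$ works. Otherwise let $H=\{\theta:\theta_i>1/2\}$. Markov's inequality, applied to $1-\theta_{c(\nu)}$ under the posterior at $\nu$, gives

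$$\int_H\theta^{\nu^*}d\mu\ge(1-2\varepsilon)m_{\nu^*},\qquad \int_H\theta^\nu d\mu\le2\varepsilon m_\nu\le2\varepsilon m_{\nu^*}\quad\forall\nu\in S'.$$

Suppose that some convex combination $\bar\nu=\sum_{\nu\in S'}\alpha_\nu\nu$ has $\bar\nu_j\le\nu_j^*$ for all $j\ne i$. Then $\theta^{\bar\nu}\ge2^{-d}\theta^{\nu^*}$ on $H$, and Hölder's inequality gives

$$2^{-d}(1-2\varepsilon)m_{\nu^*}\le\int_H\theta^{\bar\nu}d\mu\le\prod_{\nu:\,\alpha_\nu>0}\Big(\int_H\theta^\nu d\mu\Big)^{\alpha_\nu}\le2\varepsilon m_{\nu^*}.$$

This contradicts the choice of $\varepsilon$. Hence, after deleting coordinate $i$, the point $\nu^*$ lies outside the closed convex set $\operatorname{conv}(S')+\mathbb R_+^{n-1}$. Strict separation yields $u\ge0$ with $u_i=0$ and $u\cdot\nu^*<u\cdot\nu$ for all $\nu\in S'$. The test $(i,u,u\cdot\nu^*)$ has the required properties. □

### A.2 Proof of Lemma 2

*Proof.* Divide $D_T$ into slices by fixing the counts of the outcomes other than $i$ and $j$, and let $L(\nu)=\sum_{l\ne i,j}T^l\nu_l$. All counts are below $T$, so $L$ is constant on slices and its values on different slices differ by at least $T$. We treat the slices in increasing order of $L$.

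In the slice where $L=L_0$, start from $(a,b)=(0,0)$. We maintain the property that the points of the slice that have not yet passed a test are those with $\nu_i\ge a$ and $\nu_j\ge b$. As long as the corner point with $(\nu_i,\nu_j)=(a,b)$ belongs to $D_T$, proceed as follows.

- If the corner is in $A$, append the test $L(\nu)+\nu_j\le L_0+b$ with outcome $i$, and increase $b$ by one. The newly passing points of the slice have $\nu_j=b$ and $\nu_i\ge a$, so they are in $A$.
- If the corner is not in $A$, append the test $L(\nu)+\nu_i\le L_0+a$ with outcome $j$, and increase $a$ by one. The newly passing points of the slice have $\nu_i=a$ and $\nu_j\ge b$, so they are not in $A$.

Since $a,b<T$, no point in a later slice passes these tests. When the corner leaves $D_T$, the slice is exhausted. If $n=2$, there is one slice and the procedure takes $T$ steps. □

### A.3 Proof of Theorem 3

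We use the following result, stated with the arcs reversed. A *forest with root set $R$* is a set of arcs such that no arc leaves a vertex of $R$, exactly one arc leaves every other vertex, and following the arcs from any vertex leads to $R$.

**Theorem A** (Edmonds, 1973; Schrijver, 2003, Theorem 53.1). Let $R_1,\dots,R_K$ be nonempty sets of vertices of a finite directed multigraph. There are arc-disjoint forests with these root sets if and only if, for every nonempty vertex set $S$, the number of arcs leaving $S$ is at least $\#\{k:R_k\cap S=\varnothing\}$.

*Proof of Theorem 3. Necessity.* By Lemma 1 and linearity, it suffices to prove (2) for a Bayesian. The matrix $Q=(q_j^{(i)})_{i,j\in S}$ equals $P^{-1}M$, where $P$ is diagonal with entries $p_i$ and $M=(\int\theta_i\theta_j\,d\mu)_{i,j\in S}$ is positive semidefinite. Thus $Q$ is similar to $P^{-1/2}MP^{-1/2}$, so its eigenvalues are nonnegative and its trace is at least its spectral radius.

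The spectral radius of a nonnegative matrix is at least its smallest row sum, which we denote by $\rho$. Every other row sum of $Q$ is at most one, so the entries of $Q$ add up to at most $\rho+|S|-1$. Subtracting the trace gives (2).

*Sufficiency.* The conditions define a polytope with rational vertices, so it suffices to treat a forecast with rational entries. Let $K$ be a common denominator. Form a multigraph on $Y\cup\{*\}$ with $Kq_j^{(i)}$ arcs from $i$ to each $j\in Y\setminus\{i\}$, and $K(q_i^{(i)}-p_i)$ arcs from $i$ to $*$. The last number is nonnegative by reinforcement. Choose $r_1,\dots,r_K\in Y$ so that each $i$ appears $Kp_i$ times, and let $R_k=\{*,r_k\}$.

The condition of Theorem A is trivial if $*\in S$. If $S\subseteq Y$, the number of arcs leaving $S$ is

$$K\Big(|S|-\sum_{i\in S}\sum_{j\in S\setminus\{i\}}q_j^{(i)}-\sum_{i\in S}p_i\Big)\ \ge\ K\Big(1-\sum_{i\in S}p_i\Big)=\#\{k:R_k\cap S=\varnothing\},$$

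by (2), which holds trivially when $|S|=1$. So there are arc-disjoint forests $B_1,\dots,B_K$ with these root sets. Vertex $i$ has $K(1-p_i)$ outgoing arcs and is a non-root in $K(1-p_i)$ of the forests, so every arc is used.

Define $c_k(0)=r_k$. Let $c_k(e_i)=j$ if $B_k$ has an arc from $i$ to $j\in Y$, and let $c_k(e_i)=i$ otherwise. Because every arc is used exactly once, the average of $c_1,\dots,c_K$ is the given forecast.

It remains to show that each $c_k$ is a list. Order the outcomes with $r_k$ first, and so that $i$ comes after $c_k(e_i)$ whenever the two differ. This is possible because $B_k$ has no cycles. For each $i$ in this order, with $j=c_k(e_i)$, append the test $\sum_{l\notin\{i,j\}}\nu_l\le0$ with outcome $j$. It is passed exactly by $0$, $e_i$, and $e_j$. The first test assigns $r_k$ to $0$ and to $e_{r_k}$. For each later test, $e_i$ is the only newly passing point. Theorem 1 now gives sufficiency, and Lemma 1 gives the last claim of the theorem. □

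### A.4 Proof of Theorem 4

*Proof.* Necessity is Lemma 1. For sufficiency, we construct a random rule $(c_0,\dots,c_{T-1})$. Draw $c_0$ from $q(\nu^0)$. At date $t$, let $\alpha=q_{y_t}(\nu^{t-1})$. If $c_{t-1}=y_t$, set $c_t=y_t$. Otherwise, which has positive probability only if $\alpha<1$, draw $c_t$ from

$$\frac{q(\nu^t)-\alpha e_{y_t}}{1-\alpha}.$$

This is a probability vector by (3). By induction, $c_t$ has distribution $q(\nu^t)$.

Every realization is a list. For $t=0,\dots,T-1$, use the test $\sum_{j\ne c_t}\nu_j\le\sum_{j\ne c_t}\nu^t_j$ with outcome $c_t$. The point $\nu^s$ passes test $s$, so the first test it passes has index $t\le s$. Passing that test means that $y_{t+1}=\dots=y_s=c_t$, and the construction then gives $c_s=c_t$. Theorem 1 and Lemma 1 complete the proof. □

### A.5 Proof of Theorem 5

*Proof.* By Theorem 1, it suffices to show that every Bayesian forecast on $D$ is a mixture of lists. The mixtures of lists form a closed set, and (1) is continuous under weak convergence of priors. So we may assume that $\mu$ has finite support in the interior of $\Delta(Y)$.

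Let $G_1,\dots,G_n$ be independent standard Gumbel variables, and define

$$c_G(\nu)=\arg\max_i\,\big(\log m_{\nu+e_i}+G_i\big).$$

The maximizer is almost surely unique for all $\nu\in D$, and it equals $i$ with probability $m_{\nu+e_i}/\sum_jm_{\nu+e_j}=q_i^\mu(\nu)$. It therefore suffices to show that $c_G$ is a list for each $G$ with unique maximizers.

The function $f(x)=\log\int\theta^x d\mu+G\cdot x$ is smooth and convex on $\mathbb R^n$, and $c_G(\nu)$ maximizes $f(\nu+e_i)$. For each of the $N$ count vectors $\eta$ with $|\eta|=t+1$, let $a_\eta+s_\eta\cdot x$ be the tangent to $f$ at $\eta$. Define a prior $\mu_\lambda$ with atoms

$$\theta_j(\eta)=\frac{e^{\lambda s_{\eta j}}}{Z_\eta},\qquad Z_\eta=\sum_le^{\lambda s_{\eta l}},$$

and masses proportional to $e^{\lambda a_\eta}Z_\eta^{t+1}$. For count vectors $x$ with $|x|=t+1$, the moment $\int\theta^xd\mu_\lambda$ is, up to a factor that does not depend on $x$,

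$$\sum_\eta e^{\lambda(a_\eta+s_\eta\cdot x)}\in\big[e^{\lambda f(x)},\,Ne^{\lambda f(x)}\big].$$

Since $q_i^{\mu_\lambda}(\nu)$ is proportional to the moment at $\nu+e_i$, the forecasts $q^{\mu_\lambda}$ converge to $c_G$ on $D$ as $\lambda\to\infty$. By Theorem 1, $c_G$ is a list. □

### A.6 Proof of Proposition 1

*Proof.* For positive integers $a<a'$, $b$, and $d$, consider the seven count vectors

$$v_0=(0,0,0),\quad v_1=(a,0,0),\quad v_2=(a,b,0),\quad v_3=(a',b,0),$$
$$v_4=(a',b,d),\quad v_5=(0,b,d),\quad v_6=(0,0,d).$$

In this order they form a cycle whose edges are parallel to the axes, in directions $1,2,1,3,1,2,3$. Adjacent edges have different directions.

If a list predicts $i$ at $\nu$, it also predicts $i$ at $\nu+ke_i$ for $k\ge0$, because that point passes the same test and fails all earlier ones. Call an edge *active* if the list predicts the edge's direction at its lower endpoint. The list then makes the same prediction at the upper endpoint, so no two active edges are adjacent. At most three of the seven edges can be active. Hence every mixture of lists satisfies

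$$q_1(v_0)+q_2(v_1)+q_1(v_2)+q_3(v_3)+q_1(v_5)+q_2(v_6)+q_3(v_0)\le3. \tag{4}$$

Now take a prior with atoms

$$A=(.46,.02,.52),\quad B=(.02,.44,.54),\quad C=(.48,.50,.02),\quad E=(.50,.02,.48).$$

Say that an atom *dominates* at a history if its posterior probability exceeds $.99$. We add the atoms one at a time, each with a weight small enough to preserve the dominations already obtained.

- Start with $A$, which dominates at $v_0$.
- Add $B$. Since $B_3>A_3$, it dominates at $v_6$ when $d$ is large.
- Add $C$. Its second coordinate is the largest so far, so it dominates at $v_5$ when $b$ is large. Its first coordinate is also the largest so far, so it dominates at $v_1$ and $v_2$ when $a$ is then chosen large.
- Add $E$. Its first coordinate is the largest, so it dominates at $v_3$ when $a'$ is large.

The left side of (4) is then at least $.99\,(.46+.50+.48+.48+.48+.44+.52)>3$. This proves the claim for every $T>a'+b+d$. □

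### A.7 Proof of Proposition 2

*Proof.* The set in question is convex. If its interior is empty, some nonconstant affine function $\varphi$ on $\Delta(Y)^{D_T}$ vanishes on it. For any prior $\mu$, the function $s\mapsto\varphi(q^{(1-s)\mu_0+s\mu})$ is rational and has no pole in $[0,1]$. It vanishes on $[0,\varepsilon)$, so it also vanishes at $s=1$. Thus $\varphi$ vanishes on all of $\mathcal C(D_T)$.

Fix $\nu^\circ\in D_T$ and $i\ne j$, and let $A=\{\nu\in D_T:\nu_i-\nu_j>\nu_i^\circ-\nu_j^\circ\}$. Both $A$ and $A\cup\{\nu^\circ\}$ satisfy the hypothesis of Lemma 2. The two resulting lists differ only at $\nu^\circ$, where their difference is $e_i-e_j$. These differences span all directions in $\Delta(Y)^{D_T}$, so $\varphi$ is constant, a contradiction. □

### A.8 Proof of Theorem 6

*Proof.* In part 1 the conditions are necessary, because each agent's report satisfies them by reinforcement and the median is monotone in the reports.

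We prove the remaining claims together. Let $v_1<\dots<v_R$ be the values taken by $g$, and write $g(\nu)=v_{r(\nu)}$. Put

$$U=\{i:z_i>v_R\},\qquad L=\{j:z_j<v_1\}.$$

In both parts, $U$ and $L$ are nonempty and disjoint. Moreover, $r$ is nondecreasing in $\nu_i$ if $U=\{i\}$, and nonincreasing in $\nu_j$ if $L=\{j\}$. In part 2 these cases do not arise.

Call a report *high* if it exceeds $v_R$ and *low* if it is below $v_1$. Call an integer-valued function $h$ on $D_T$ *realizable* if there is a finite group of Bayesians whose reports are always high or low, and whose number of high reports at $\nu$ is $h(\nu)$ plus a constant. Sums of realizable functions are realizable.

Suppose that, for some $i\in U$ and $j\in L$, $h$ is nondecreasing in $\nu_i$ and nonincreasing in $\nu_j$. Then $h$ is realizable. Indeed, for each integer $k$ with $\min h<k\le\max h$, Lemma 2 and Theorem 1 provide an agent whose report is high on $\{h\ge k\}$ and low elsewhere.

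Choose $i,i'\in U$, distinct if possible, and $j,j'\in L$, distinct if possible. Define

$$h(\nu)=R\,\nu_i\,\mathbf 1\{i\ne i'\}-R\,\nu_j\,\mathbf 1\{j\ne j'\}.$$

Since $r$ takes values in $\{1,\dots,R\}$, the function $r+h$ is nondecreasing in $\nu_i$ and nonincreasing in $\nu_j$. The function $-h$ depends on neither $\nu_{i'}$ nor $\nu_{j'}$. Both are therefore realizable, and so is their sum $r$.

In a group that realizes $r$, the number of high reports minus the number of low reports is $2r(\nu)$ plus a constant integer. An agent whose prior is a point mass in the interior of the simplex can have any constant report strictly between $\min_lz_l$ and $\max_lz_l$. By adding such agents with high or low reports, we make the difference equal to $2r(\nu)-R-1$. Finally, add $R$ agents with constant reports $v_1,\dots,v_R$.

At each $\nu$, exactly one agent reports $v_{r(\nu)}$. The number of reports above it minus the number below it is

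$$\big(2r(\nu)-R-1\big)+\big(R-r(\nu)\big)-\big(r(\nu)-1\big)=0.$$

So the population has odd size and its median report is $g(\nu)$. □

### A.9 Proof of Corollary 1

*Proof.* By Theorem 1, every list is the choice rule of some Bayesian who is never indifferent. Hence every mixture of lists is exactly the choice frequency of a finite population.

*Part 1.* Sufficiency follows from the decomposition in the proof of Theorem 2. Necessity holds because each agent's choice $\mathbf 1\{q_1^\mu(\nu)>1/2\}$ is nondecreasing in $\nu_1$ and nonincreasing in $\nu_2$.

*Part 2.* Let $G_1,\dots,G_n$ be independent standard Gumbel variables, and put $x_j(k)=\log\phi_j(k)+G_j$. The rule $c(\nu)=\arg\max_jx_j(\nu_j)$ almost surely has no ties, and $c(\nu)$ has distribution $q(\nu)$. We show that it is a list.

For large $\kappa$, each sequence $\psi_j(k)=e^{-\kappa x_j(k)}$ satisfies $\psi_j(k)\ge2\psi_j(k+1)$ for $k<T$, so it is decreasing and convex on $\{0,\dots,T\}$. Let $F_i(\nu)=\sum_{j\ne i}\psi_j(\nu_j)$. Then $c(\nu)$ is the unique maximizer of $F_i(\nu)$.

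Given a nonempty $S\subseteq D_T$, let $(i,\nu^*)$ maximize $F_i(\nu)$ over $Y\times S$. Set $u_i=0$ and $u_j=\psi_j(\nu^*_j)-\psi_j(\nu^*_j+1)\ge0$ for $j\ne i$. By convexity,

$$F_i(\nu)\ge F_i(\nu^*)-u\cdot(\nu-\nu^*)\qquad\forall\nu\in D_T.$$

So every $\nu\in S$ with $u\cdot\nu\le u\cdot\nu^*$ also attains the maximum, and therefore has $c(\nu)=i$. This is the separation property of Section A.1, so $c$ is a list. Thus $q$ is a mixture of lists, which proves both claims. □
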